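# On the size of working sets in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex quadratic programs with $k$ equality constraints, working sets of size $k+1$ make the decomposition method converge, and they make it converge linearly if the cost function is strongly convex. We determine what replaces the number $k+1$ when the variable is a positive semidefinite $m\times m$ matrix and the working set is a subspace of dimension $q$. For smooth convex costs with a bounded level set, the single threshold splits into two. Dimension $\lfloor\sqrt{4k+5}\rfloor-1$ is necessary for convergence in the worst case, and it suffices for reaching accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations. Under quadratic growth with condition number $\kappa$, dimension $2k+2$ suffices for $O(m\kappa\log(1/\varepsilon))$ iterations, and no smaller dimension admits such a bound uniformly over all instances. Between the thresholds, the worst-case number of iterations on normalized problems with $\kappa=1$ is $\varepsilon^{-\Theta((k+1)/q^2)}$, for fixed $k$, $q$ and $m\ge 2q+3$. The lower bounds hold for every selection policy. The upper bounds are attained by policies that solve only linear selection problems, each dual to the minimization of a largest eigenvalue over $k$ multipliers. The main tool is a conformal decomposition of the difference of two positive semidefinite matrices into pieces of rank at most two.

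*Keywords:* Decomposition method; Working set selection; Semidefinite optimization; Low-rank updates; Lower bounds

## 1. Introduction

The decomposition method solves a large constrained problem through a sequence of small ones. In each iteration, a policy selects a working set of variables, and the cost is minimized over these variables while the others keep their values. The method is the standard tool for training support vector machines. Simon [17] names three goals for a policy: fast convergence, efficient selection, and generality. He closes by asking for fast and efficiently implementable policies that apply to a wide range of optimization problems.

For polyhedral problems with $k$ equality constraints, the required size of the working set is well understood. Size $k+1$ is needed to make any progress in the worst case. The same size gives a polynomial rate of convergence [10] and, for strongly convex costs, a linear rate [18].

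Many problems in learning and estimation have a positive semidefinite matrix as their variable, such as a kernel matrix, a metric or a covariance. The natural counterpart of a working set is then a *working subspace*. One iteration adds a symmetric matrix whose range lies in this subspace. For a subspace of dimension $q$, the update has rank at most $q$, and the subproblem is a semidefinite problem of order $q$. Since the boundary of the semidefinite cone is curved, the polyhedral analysis does not carry over. In this paper, we ask how large $q$ must be and how the speed of convergence depends on it.

### 1.1. Our results

We minimize a convex function with $L$-Lipschitz gradient over the positive semidefinite $m\times m$ matrices that satisfy $k$ arbitrary linear equations. The level set of the starting point is assumed to lie in a ball of radius $R$. Put

$$q_0(k):=\lfloor\sqrt{4k+5}\rfloor-1 .$$

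*The threshold for convergence is $q_0(k)$.* There always is a $1/(3m)$-rate certifying subspace of dimension at most $q_0(k)$. This leads to accuracy $\varepsilon$ within $O(mLR^2/\varepsilon)$ iterations, after an initial phase of logarithmic length. For $q<q_0(k)$, there are instances on which no policy can leave a non-optimal starting point (see Section 3).

*The threshold for uniform linear convergence is $2k+2$.* Suppose that the cost has quadratic growth with condition number $\kappa$, and let $\Delta_0$ be the initial gap. Then subspaces of dimension $2k+2$ lead to accuracy $\varepsilon$ within $O(m\kappa\log(\Delta_0/\varepsilon))$ iterations (see Section 5). The hidden constant is absolute. We assume neither strict feasibility nor strict complementarity, and nothing about the rank or the eigenvalues of the solution. For $q\le 2k+1$ and $m\ge 2q+3$, every policy needs a positive power of $1/\varepsilon$ iterations in the worst case, even for $\kappa=1$ (see Section 6). This lower bound also covers descent methods that rescale the current matrix, as Frank–Wolfe methods do. The hard instance depends on $\varepsilon$.

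*Between the thresholds, the exponent has order $(k+1)/q^2$.* For normalized instances with $\kappa=1$, and for fixed $k$, $q$ and $m\ge 2q+3$, Corollary 12 gives the following picture.

| Dimension of the working subspace | Worst-case number of iterations of the best policy |
|---|---|
| $q<q_0(k)$ | infinite |
| $q_0(k)\le q\le 2k+1$ | $\varepsilon^{-\Theta((k+1)/q^2)}$ |
| $q\ge 2k+2$ | $O(m\log(1/\varepsilon))$ |

The fast rates rest on a structural result (see Section 4). The difference of two positive semidefinite matrices splits into pieces of rank at most two, which can be applied independently of each other and which do not cancel.

Our bounds count iterations in exact arithmetic. The policies use no projections onto the feasible region. They solve trace-normalized linear semidefinite programs with $k$ equations, which take the place of the linear programs in [10].

### 1.2. Related work on decomposition algorithms and low-rank updates

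Rate certifying pairs were introduced by Hush and Scovel [9]. List and Simon [10] extended them to $k$ equality constraints. Simon [17] studied the complexity of the resulting selection problems and found the best pair by a sweep over candidate step lengths. Our selection problem, with its dual over $k$ multipliers, and our sweep over radii follow these models. Linear rates for polyhedral problems were proved by Tseng and Yun [18] and, with an explicit constant for pairs, by Ramesh et al. [13]. Both use conformal decompositions of vectors [15].

For matrices, low-rank updates have mainly been studied for Frank–Wolfe methods under a single trace or trace-norm constraint. Hazan [8] obtained an $O(1/\varepsilon)$ bound with rank-one updates, and Garber [4] obtained faster sublinear rates under strong convexity. Allen-Zhu et al. [1] proved linear convergence with updates whose rank is at least that of the solution. For the trace constraint, Garber proved linear convergence with updates of bounded rank, first under strict complementarity [5] and recently without it [6]. These two papers are the closest to Section 5, and their pairwise steps already exchange one rank-one component for another. Several bounds in this line of work avoid our factor $m$. We are not aware of earlier results that treat arbitrary equality constraints with a linear rate depending only on $m$ and $\kappa$, or that determine the necessary rank.

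We use the rank reduction of Barvinok [2] and Pataki [12], and the completion theorem of Parrott [11] (see also [3]). Obtaining rank-one terms by diagonalizing a matrix that links two factorizations is a device known from Rantzer [14]. Lemma 8 is in the spirit of the local linear optimization oracle of Garber and Hazan [7] for polytopes. The dimension count behind Theorem 5 also occurs in the study of affine spaces of symmetric matrices of constant rank [16].

## 2. Preliminaries

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and Frobenius norm $\|\cdot\|$. We write $\|\cdot\|_2$ for the spectral norm and $M^\dagger$ for the pseudo-inverse of $M$. The absolute values of the eigenvalues of $D\in\mathbb S^m$ sum to at most $\sqrt m\,\|D\|$.

We consider problems of the form

$$\min_X f(X)\quad\text{s.t.}\quad \mathcal A(X)=b,\; X\succeq0, \tag{1}$$

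where $\mathcal A:\mathbb S^m\to\mathbb R^k$ is linear and $k\ge0$. The equations may be redundant. A feasible starting point $X^0$ is part of the instance. The following two conditions are assumed throughout.

**(A1)** The function $f$ is convex and has an $L$-Lipschitz gradient, with $L>0$. In particular,

$$f(X+D)\le f(X)+\langle\nabla f(X),D\rangle+\tfrac L2\|D\|^2. \tag{2}$$

**(A2)** Every matrix in the level set $\mathcal L:=\{X\text{ feasible}\mid f(X)\le f(X^0)\}$ has norm at most $R$, with $R>0$.

Thus optimal solutions exist. Let $\Delta(X)$ be the difference between $f(X)$ and the optimal cost, and let $\Delta_0:=\Delta(X^0)$. By convexity, every optimal solution $X_*$ satisfies

$$\Delta(X)\le\langle\nabla f(X),X-X_*\rangle. \tag{3}$$

A third condition is assumed only where we say so.

**(A3)** *Quadratic growth with condition number $\kappa\ge1$.* For every $X\in\mathcal L$, there is an optimal solution $X_*$ with $\|X-X_*\|^2\le 2\kappa\Delta(X)/L$.

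If $f$ is $\mu$-strongly convex, then (A3) holds with $\kappa=L/\mu$.

The *decomposition method* with dimension bound $q\ge1$ works as follows. Given $X^n$, it selects a subspace $\mathcal W\subseteq\mathbb R^m$ of dimension at most $q$. Then $X^{n+1}$ minimizes $f$ among the feasible matrices $X'$ with $\operatorname{range}(X'-X^n)\subseteq\mathcal W$. In a suitable orthonormal basis, only a leading block of order at most $q$ changes, and a Schur complement reduces the constraint $X'\succeq0$ to this block.

Following [9,10], we call $\mathcal W$ an *$\alpha$-rate certifying subspace* for $X$ if some feasible $X'$ with $\operatorname{range}(X'-X)\subseteq\mathcal W$ satisfies $\langle\nabla f(X),X-X'\rangle\ge\alpha\Delta(X)$.

**Example 1.** Learning a metric under one normalization constraint is a problem with $k=1$. Here $q_0(1)=2$, so planes play the role that pairs play for support vector machines. Optimization over correlation matrices has $k=m$. Here $2k+2$ exceeds $m$, whereas $q_0(m)$ is about $2\sqrt m$. For such problems, the range between the two thresholds is the relevant one.

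We need a truncated factor of the current matrix $X\succeq0$. For $a>0$, let $F_a$ be any square matrix with

$$F_aF_a^\top=X(I+X/a)^{-1}.$$

This operation replaces each positive eigenvalue $\lambda$ of $X$ by $(1/\lambda+1/a)^{-1}$. Hence

$$F_aF_a^\top\preceq X,\qquad\|F_a\|_2^2\le a, \tag{4}$$

and every $u\in\operatorname{range}(X)$ satisfies

$$F_aF_a^\dagger u=u,\qquad\|F_a^\dagger u\|^2=u^\top X^\dagger u+\|u\|^2/a. \tag{5}$$

Finally, if $X=\sum_ju_ju_j^\top\in\mathcal L$, then every $u_j$ lies in $\operatorname{range}(X)$, and

$$\sum_ju_j^\top X^\dagger u_j=\operatorname{rank}X\le m,\qquad\sum_j\|u_j\|^2=\operatorname{tr}X\le\sqrt m\,R. \tag{6}$$

## 3. Working subspace selection and convergence

All our policies are built from one type of problem. Let $\mathcal Y$ be the space of symmetric block diagonal matrices $Y=Y_1\oplus\dots\oplus Y_s$ with given block sizes, and let $\mathcal D:\mathcal Y\to\mathbb S^m$ be linear. We call $Y$ *admissible* if

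$$Y\succeq0,\qquad\operatorname{tr}Y\le1,\qquad\mathcal A(\mathcal D(Y))=0.$$

The *selection problem* for $\mathcal D$ at $X$ asks for

$$C_{\mathcal D}(X):=\max\{-\langle\nabla f(X),\mathcal D(Y)\rangle\mid Y\text{ admissible}\}. \tag{7}$$

By the minimax theorem, with a star denoting the adjoint,

$$C_{\mathcal D}(X)=\inf_{h\in\mathbb R^k}\max\bigl\{0,\lambda_{\max}\bigl(\mathcal D^*(\mathcal A^*h-\nabla f(X))\bigr)\bigr\}.$$

This expression plays the role of the function $C_I(x)$ in [17]. The next lemma is the familiar rank reduction [2,12].

**Lemma 2.** *Every admissible $Y$ can be transformed, without decreasing the objective in (7), into an admissible matrix whose block ranks $r_1,\dots,r_s$ satisfy*

$$\sum_{c=1}^s\frac{r_c(r_c+1)}2\le k+1. \tag{8}$$

**Proof.** The left-hand side of (8) is the dimension of the space of all $Z\in\mathcal Y$ with $\operatorname{range}(Z)\subseteq\operatorname{range}(Y)$. If it exceeds $k+1$, this space contains some $Z\ne0$ with $\operatorname{tr}Z=0$ and $\mathcal A(\mathcal D(Z))=0$. Choose the sign of $Z$ such that the objective does not decrease in direction $Z$. Since $Z$ has a negative eigenvalue, there is a largest $t>0$ with $Y+tZ\succeq0$. The matrix $Y+tZ$ is admissible and has smaller rank than $Y$. We repeat this step until (8) holds. $\square$

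An optimal solution of (7) that satisfies (8) is called *reduced*.

Our first policy uses two blocks of order $m$ and the map

$$\mathcal D(Y_1\oplus Y_2):=\beta Y_1-F_\beta Y_2F_\beta^\top,\qquad\beta:=R/\sqrt m. \tag{9}$$

It computes a reduced solution $Y$ and selects $\mathcal W=\operatorname{range}(\mathcal D(Y))$.

**Theorem 3.** *Under (A1) and (A2), this policy selects $1/(3m)$-rate certifying subspaces of dimension at most $q_0(k)$. It reaches $\Delta\le\varepsilon$ after at most*

$$\Bigl\lceil\frac{18mLR^2}{\varepsilon}\Bigr\rceil+\Bigl\lceil6m\max\Bigl\{0,\ln\frac{\Delta_0}{3LR^2}\Bigr\}\Bigr\rceil$$

*iterations.*

**Proof.** The dimension of $\mathcal W$ is at most $r:=r_1+r_2$. From (8) and $r_1^2+r_2^2\ge r^2/2$, we get $r^2+2r\le4(k+1)$. Thus $(r+1)^2\le4k+5$, which means $r\le q_0(k)$.

Let $X\in\mathcal L$ be the current matrix, and write $\Delta=\Delta(X)$. By (4), every admissible $Y$ satisfies $F_\beta Y_2F_\beta^\top\preceq X$ and $\|\mathcal D(Y)\|\le\beta$. In particular, $X+\mathcal D(Y)$ is feasible.

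For an optimal solution $X_*$, put

$$Y^\circ:=(X_*/\beta)\oplus\bigl(F_\beta^\dagger X(F_\beta^\dagger)^\top\bigr).$$

By (5) and (6), we have $\mathcal D(Y^\circ)=X_*-X$ and

$$\operatorname{tr}Y^\circ=\frac{\operatorname{tr}X_*}{\beta}+\operatorname{rank}X+\frac{\operatorname{tr}X}{\beta}\le3m.$$

Hence $Y^\circ/(3m)$ is admissible, and (3) gives $C_{\mathcal D}(X)\ge\Delta/(3m)$. This shows that $\mathcal W$ is rate certifying.

For $0\le\eta\le1$, the matrix $X+\eta\mathcal D(Y)$ is feasible for the subproblem. By (2), the iteration decreases the cost by at least $\eta\Delta/(3m)-\eta^2LR^2/(2m)$. With $\eta=\min\{1,\Delta/(3LR^2)\}$, this is at least

$$\min\Bigl\{\frac{\Delta}{6m},\frac{\Delta^2}{18mLR^2}\Bigr\}.$$

While $\Delta>3LR^2$, each iteration therefore multiplies the gap by at most $1-1/(6m)$. Afterwards, each iteration increases $1/\Delta$ by at least $1/(18mLR^2)$. The bound follows. $\square$

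**Remark 4.** As in [17], approximate selection is enough. Suppose that we only find an admissible matrix whose value is within a factor $c\ge1$ of the maximum in (7), and then apply Lemma 2. Replacing $\eta$ by $\eta/c$ shows that the guaranteed decrease shrinks by at most the factor $c^2$. The same holds in Section 5, with the attained values used in place of the maxima.

The dimension in Theorem 3 cannot be reduced.

**Theorem 5.** *Let $1\le q<q_0(k)$ and $m\ge q+1$. There is an instance with $k$ equations and cost $f(X)=\frac12\|X-M\|^2$ whose starting point is not optimal, but cannot be improved by any feasible update of rank at most $q$.*

**Proof.** Let $J\in\mathbb S^m$ have ones in the positions $(i,j)$ with $i+j=q+2$ and zeros elsewhere. Put $X^0=I$ and $M=I+J/2$. We impose two kinds of conditions on $D=X-I$:

- $D_{ij}=0$ whenever $i+j\le q+1$;
- all entries $D_{ij}$ with $i+j=q+2$ have a common value, which we call $\tau$.

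There are $\lfloor(q+2)^2/4\rfloor$ pairs $i\le j$ with $i+j\le q+2$, so these conditions amount to $\lfloor(q+2)^2/4\rfloor-1$ equations. This number is at most $k$, because $q<q_0(k)$ implies $(q+2)^2\le4k+5$. The matrix $M$ is feasible, and therefore $I$ is not optimal.

If $I+D$ is feasible, the leading principal minor of $D$ of order $q+1$ equals $\pm\tau^{q+1}$. So $\operatorname{rank}D\le q$ forces $\tau=0$. Then $\langle D,J\rangle=0$, and $f(I+D)=f(I)+\frac12\|D\|^2$. $\square$

## 4. A conformal decomposition for semidefinite matrices

The proof of Theorem 3 represents $X_*-X$ by removing all of $X$ and adding all of $X_*$. These two parts remain large when $X$ approaches $X_*$. For a faster rate, we need a representation whose parts are as small as the difference itself.

For non-negative vectors, one splits the difference by coordinates. For matrices, write $D=X'-X$ as $D_+-D_-$, where $D_+,D_-\succeq0$ have orthogonal ranges. Splitting $D$ by eigenvectors does not work, because $X-D_-$ need not be positive semidefinite. This happens already for $X=uu^\top$ and $X'=vv^\top$ with linearly independent $u,v$. We show that the positive and negative parts can be split simultaneously and matched in pairs. We use the following known result.

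**Lemma 6** (Parrott [11], see also [3]). *Let $A,B,C$ be real matrices such that $\begin{pmatrix}A&B\end{pmatrix}$ and $\begin{pmatrix}A\\C\end{pmatrix}$ have spectral norm at most $1$. Then there is a real matrix $Z$ such that $\begin{pmatrix}A&B\\C&Z\end{pmatrix}$ has spectral norm at most $1$.*

The real version follows from the complex one by taking real parts.

**Theorem 7.** *Let $X,X'\in\mathbb S^m$ be positive semidefinite, let $X'-X=D_+-D_-$ as above, and let $\Pi$ be the orthogonal projection onto the range of $D_+$. For $j=1,\dots,m$, there are vectors $p_j\in\operatorname{range}(\Pi)$ and $w_j\in\ker(\Pi)$, and numbers $\gamma_j\in[0,1]$, such that*

$$u_j:=\gamma_jp_j+w_j,\qquad v_j:=p_j+\gamma_jw_j$$

*satisfy $X=\sum_ju_ju_j^\top$ and $X'=\sum_jv_jv_j^\top$. Moreover,*

$$D_+=\sum_j(1-\gamma_j^2)p_jp_j^\top,\qquad D_-=\sum_j(1-\gamma_j^2)w_jw_j^\top. \tag{10}$$

**Proof.** Put $U=X^{1/2}$ and $V=(X')^{1/2}$, and split these matrices as

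$$U_1=\Pi U,\quad U_2=(I-\Pi)U,\quad V_1=\Pi V,\quad V_2=(I-\Pi)V.$$

The blocks of the equation $VV^\top-UU^\top=D_+-D_-$ give

$$U_1U_1^\top\preceq V_1V_1^\top,\qquad V_2V_2^\top\preceq U_2U_2^\top,\qquad U_1U_2^\top=V_1V_2^\top. \tag{11}$$

**Claim.** There is an $m\times m$ matrix $\Gamma$ with $\|\Gamma\|_2\le1$, $U_1=V_1\Gamma$ and $V_2=U_2\Gamma^\top$.

**Proof of the Claim.** Consider the orthogonal projections $P_1=V_1^\dagger V_1$ and $P_2=U_2^\dagger U_2$, and put

$$\Gamma_1=V_1^\dagger U_1,\qquad\Gamma_2=(U_2^\dagger V_2)^\top.$$

The first relation in (11) implies $\operatorname{range}(U_1)\subseteq\operatorname{range}(V_1)$, so $V_1\Gamma_1=U_1$. It also implies $\Gamma_1\Gamma_1^\top\preceq P_1$, so $\|\Gamma_1\|_2\le1$. In the same way, the second relation gives $U_2\Gamma_2^\top=V_2$ and $\|\Gamma_2\|_2\le1$. We have $P_1\Gamma_1=\Gamma_1$ and $\Gamma_2P_2=\Gamma_2$. The third relation yields

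$$\Gamma_1P_2=V_1^\dagger U_1U_2^\top(U_2^\dagger)^\top=V_1^\dagger V_1V_2^\top(U_2^\dagger)^\top=P_1\Gamma_2.$$

View the unknown $\Gamma$ as a $2\times2$ block matrix, splitting its target space by $P_1$ and its source space by $P_2$. The conditions $P_1\Gamma=\Gamma_1$ and $\Gamma P_2=\Gamma_2$ prescribe the first block row and the first block column. Both have norm at most $1$, and they agree on their common block. Lemma 6 provides a completion $\Gamma$ with $\|\Gamma\|_2\le1$. Finally, $V_1\Gamma=V_1P_1\Gamma=U_1$ and $U_2\Gamma^\top=U_2P_2\Gamma^\top=V_2$. This proves the Claim.

Let $\Gamma=O_1\Sigma O_2^\top$ be a singular value decomposition, with $\Sigma=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$. Let $p_j$ and $w_j$ be the columns of $V_1O_1$ and $U_2O_2$, respectively. By the Claim,

$$UO_2=V_1O_1\Sigma+U_2O_2,\qquad VO_1=V_1O_1+U_2O_2\Sigma.$$

These two matrices have the columns $u_j$ and $v_j$, which gives the representations of $X$ and $X'$. In the difference of corresponding terms, the mixed products cancel:

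$$v_jv_j^\top-u_ju_j^\top=(1-\gamma_j^2)(p_jp_j^\top-w_jw_j^\top).$$

Summing over $j$ and multiplying on both sides by $\Pi$, or by $I-\Pi$, gives (10). $\square$

Adding any subset of the pieces $v_jv_j^\top-u_ju_j^\top$ to $X$ yields a positive semidefinite matrix. By (10), the trace norms of the pieces add up exactly to the trace norm of $X'-X$.

## 5. Working subspaces for fast convergence

The pieces in Theorem 7 come in different scales. If $\gamma_j$ is close to $1$, the piece moves a possibly long vector by a small fraction of its length. If $\gamma_j$ is close to $0$, it replaces one short vector by another. Our second policy provides one block of the selection problem for each of $s$ scales.

Fix an accuracy $0<\varepsilon<\Delta_0$ and an integer $s\ge1$. Define

$$\rho:=\max\bigl\{1,(LR^2/\varepsilon)^{1/(2s)}\bigr\},\qquad t_c:=\rho^{1/2-c}\quad(c=1,\dots,s). \tag{12}$$

Consider a radius $\delta\ge\sqrt{\varepsilon/L}$, and note that $t_c\le1$ and $\rho^{-s}R\le\delta$. With $\beta:=\delta/\sqrt m$, define the $m\times2m$ matrices

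$$P_c:=\begin{pmatrix}F_{\beta/t_c}&0\end{pmatrix},\qquad Q_c:=\begin{pmatrix}F_{\beta/t_c}&\sqrt{\beta t_c}\,I\end{pmatrix}.$$

For $s$ blocks of order $2m$, put

$$\mathcal D_\delta(Y):=\sum_{c=1}^s\bigl(Q_cY_cQ_c^\top-P_cY_cP_c^\top\bigr).$$

The next lemma says that $\mathcal D_\delta$ produces only short steps inside the cone and that, up to scaling, it produces all of them.

**Lemma 8.** *Let $X\in\mathcal L$ and $\delta\ge\sqrt{\varepsilon/L}$.*

1. *If $Y\succeq0$ and $\operatorname{tr}Y\le1$, then $X+\mathcal D_\delta(Y)\succeq0$ and $\|\mathcal D_\delta(Y)\|\le2\delta/\sqrt m$.*
2. *If $X'\succeq0$ and $\|X'-X\|\le\delta$, then $X'-X=\mathcal D_\delta(Y^\circ)$ for some $Y^\circ\succeq0$ with $\operatorname{tr}Y^\circ\le4m\sqrt\rho$.*

**Proof.** By (4), we have $P_cY_cP_c^\top\preceq(\operatorname{tr}Y_c)X$. Hence $X+\mathcal D_\delta(Y)\succeq(1-\operatorname{tr}Y)X\succeq0$.

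For the norm bound, consider a single term $zz^\top$ in block $c$, where $z=(z',z'')$ with $z',z''\in\mathbb R^m$. With $u=F_{\beta/t_c}z'$, its image is

$$\sqrt{\beta t_c}\,\bigl(uz''^\top+z''u^\top\bigr)+\beta t_c\,z''z''^\top.$$

Since $\|u\|\le\sqrt{\beta/t_c}\,\|z'\|$ and $t_c\le1$, the norm of this image is at most

$$2\beta\|z'\|\|z''\|+\beta\|z''\|^2\le2\beta\|z\|^2.$$

Summing over spectral decompositions of the blocks proves the first statement.

For the second statement, apply Theorem 7. Put $\theta_j:=1-\gamma_j$ and $\ell_j:=\|p_j\|^2+\|w_j\|^2$. As $p_j$ and $w_j$ are orthogonal,

$$\|u_j\|^2\le\ell_j,\qquad\|v_j-u_j\|^2=\theta_j^2\ell_j.$$

Since $\theta_j\le1-\gamma_j^2$, equation (10) gives

$$\sum_j\theta_j\ell_j\le\operatorname{tr}D_++\operatorname{tr}D_-\le\sqrt m\,\delta. \tag{13}$$

Assign to $j$ the smallest $c\in\{1,\dots,s\}$ with $\theta_j>\rho^{-c}$, or $c=s$ if there is none. In both cases, $\theta_j\le\rho^{1-c}$ and $\rho^{-c}\le\theta_j+\rho^{-s}$. Thus

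$$\theta_j/t_c\le\sqrt\rho,\qquad t_c\le\sqrt\rho\,(\theta_j+\rho^{-s}). \tag{14}$$

Define

$$z_j:=\Bigl(F_{\beta/t_c}^\dagger u_j,\ \frac{v_j-u_j}{\sqrt{\beta t_c}}\Bigr).$$

Then $P_cz_j=u_j$ and $Q_cz_j=v_j$. Let $Y_c^\circ$ be the sum of the matrices $z_jz_j^\top$ over all $j$ assigned to $c$. It follows that $\mathcal D_\delta(Y^\circ)=X'-X$. By (5) and (14),

$$\|z_j\|^2=u_j^\top X^\dagger u_j+\frac{t_c\|u_j\|^2}{\beta}+\frac{\theta_j^2\ell_j}{\beta t_c}\le u_j^\top X^\dagger u_j+\frac{\sqrt\rho}{\beta}\bigl(2\theta_j\ell_j+\rho^{-s}\|u_j\|^2\bigr).$$

We sum over $j$ and use (6), (13) and $\rho^{-s}R\le\delta$. This yields

$$\operatorname{tr}Y^\circ\le m+\frac{\sqrt\rho}{\beta}\cdot3\sqrt m\,\delta\le4m\sqrt\rho.\qquad\square$$

We can now describe the *policy with $s$ scales*. It uses an upper bound $\bar\Delta\ge\Delta_0$, for instance $2R\|\nabla f(X^0)\|$. It does not need to know $\kappa$.

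1. For each radius $\delta=2^i\sqrt{\varepsilon/L}$ with an integer $0\le i\le\frac12\log_2(\bar\Delta/\varepsilon)$, compute a reduced solution $Y^\delta$ of the selection problem for $\mathcal D_\delta$.
2. Choose the radius that maximizes

$$G_\delta:=\max_{0\le\eta\le1}\Bigl(\eta\,C_{\mathcal D_\delta}(X)-\frac{2L\delta^2}{m}\eta^2\Bigr).$$

3. For this radius, select $\mathcal W=\operatorname{range}(\mathcal D_\delta(Y^\delta))$.

**Theorem 9.** *Assume (A1), (A2) and (A3). The policy with $s$ scales selects subspaces of dimension at most*

$$\min\bigl\{2k+2,\ \sqrt{8s(k+1)}\bigr\}.$$

*With $\rho$ from (12), it reaches $\Delta\le\varepsilon$ after at most $\lceil256\,m\kappa\rho\ln(\Delta_0/\varepsilon)\rceil$ iterations.*

**Proof.** The rank of $\mathcal D_\delta(Y^\delta)$ is at most $2\sum_cr_c$. By (8), we have $\sum_cr_c\le k+1$ and $\sum_cr_c^2\le2(k+1)$. The second inequality implies $\sum_cr_c\le\sqrt{2s(k+1)}$. This proves the bound on the dimension.

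By (2) and the first part of Lemma 8, the iteration decreases the cost by at least $\max_\delta G_\delta$. Suppose that $\Delta=\Delta(X)>\varepsilon$. Then one of the radii satisfies

$$\tfrac12\sqrt{\Delta/L}<\delta\le\sqrt{\Delta/L}.$$

Choose $X_*$ according to (A3), and put

$$\alpha:=\frac{\delta}{\sqrt{2\kappa\Delta/L}}\le1,\qquad X':=X+\alpha(X_*-X).$$

The matrix $X'$ is feasible, and $\|X'-X\|\le\delta$. If $Y^\circ$ is the matrix from the second part of Lemma 8, then $Y^\circ/(4m\sqrt\rho)$ is admissible. By (3),

$$C_{\mathcal D_\delta}(X)\ge\nu:=\frac{\alpha\Delta}{4m\sqrt\rho}=\frac{\delta\sqrt{L\Delta}}{4m\sqrt{2\kappa\rho}}.$$

The number

$$\eta:=\frac{m\nu}{4L\delta^2}=\frac{\sqrt{\Delta/L}}{16\,\delta\sqrt{2\kappa\rho}}$$

lies in $[0,1]$. Therefore

$$G_\delta\ge\frac{m\nu^2}{8L\delta^2}=\frac{\Delta}{256\,m\kappa\rho}.$$

So each iteration multiplies the gap by at most $1-1/(256\,m\kappa\rho)$, until the gap is at most $\varepsilon$. $\square$

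The choice $s=\max\{1,\lceil\frac12\log_2(LR^2/\varepsilon)\rceil\}$ gives $\rho\le2$, and we obtain the following result.

**Corollary 10.** *Under (A1), (A2) and (A3), accuracy $\varepsilon$ is reached after at most $\lceil512\,m\kappa\ln(\Delta_0/\varepsilon)\rceil$ iterations with working subspaces of dimension at most $2k+2$. The dimension of these subspaces is also $O\bigl(\sqrt{(k+1)\log(2+LR^2/\varepsilon)}\bigr)$.*

## 6. A lower bound for all policies

We now show that the trade-off between the dimension and the number of scales is unavoidable. Call an instance *normalized* if its cost has the form $f(X)=\frac12\|X-M\|^2$, condition (A2) holds with $R=1$, and $\Delta_0\le1$. Such an instance satisfies (A1) and (A3) with $L=\kappa=1$.

A *rank-$q$ sequence* is a sequence $X^0,X^1,\dots$ in $\mathcal L$ such that, for every $n$, some real number $\lambda_n$ satisfies

$$\operatorname{rank}(X^{n+1}-\lambda_nX^n)\le q.$$

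Every run of the decomposition method is such a sequence, with $\lambda_n=1$.

**Theorem 11.** *Let $1\le q\le2k+1$, $m\ge2q+3$ and $0<\varepsilon<1/100$. There is a normalized instance with $k$ equations and $\Delta_0\le12\varepsilon$ on which every rank-$q$ sequence needs at least*

$$\frac1{120q^2}\Bigl(\frac1{100\varepsilon}\Bigr)^{\frac{k+1}{8(k+1)+12q^2}}$$

*steps to reach $\Delta\le\varepsilon$.*

**Proof.** The instance asks us to rotate $d>q/2$ eigenvectors whose eigenvalues belong to $s$ different scales. The equations tie these rotations to one common parameter $\tau$. We show that a step which changes $\tau$ noticeably has rank at least $2d$.

*Parameters.* Put $d=\lfloor q/2\rfloor+1$. Then $q<2d\le q+2$ and $d\le\min\{q,k+1\}$. Put $p=\lfloor2(k+1)/d\rfloor-1$. Since $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$, the integer $p$ is positive and at least $2(k+1)/(3d)$. Partition $\{1,\dots,d\}$ into $s=\lceil d/p\rceil$ classes of size at most $p$. Then

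$$s\le1+\frac{3q^2}{2(k+1)}. \tag{15}$$

In this proof, let $\delta=10\sqrt\varepsilon<1$ and $\rho=\delta^{-1/s}$. For $i$ in class $c\in\{1,\dots,s\}$, put

$$a_i=\rho^{1-c},\qquad\theta_i=\delta/a_i\le1/\rho.$$

Let $A=\operatorname{diag}(a_1,\dots,a_d)$.

*The instance.* We first describe the instance without normalization. Write the leading principal submatrix of $X$ of order $2d$ as

$$\begin{pmatrix}E&B\\B^\top&H\end{pmatrix}$$

with blocks of order $d$. Let $B_c$ be the principal submatrix of $B$ that belongs to class $c$. We require that

$$B_c+B_c^\top=2\tau I\qquad(c=1,\dots,s) \tag{16}$$

for a common number $\tau=\tau(X)$. After eliminating $\tau$, these are at most $d(p+1)/2-1\le k$ homogeneous linear equations. Define the following matrices, each padded with zeros to order $m$:

$$X_*=\begin{pmatrix}A&0\\0&0\end{pmatrix}\oplus I_{q+1},\qquad S=\begin{pmatrix}0&0\\0&A\end{pmatrix},\qquad X^0=\begin{pmatrix}A&\delta I\\\delta I&\delta^2A^{-1}\end{pmatrix}\oplus I_{q+1}.$$

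Both $X_*$ and $X^0$ are feasible, and $\tau(X^0)=\delta$. Let $f(X)=\frac12\|X-(X_*-S)\|^2$. Since $\langle S,X_*\rangle=0$,

$$f(X)-f(X_*)=\tfrac12\|X-X_*\|^2+\sum_{j=1}^da_jH_{jj}. \tag{17}$$

Both terms are non-negative for feasible $X$. So $X_*$ is optimal, and (17) equals $\Delta(X)$. In particular,

$$\Delta(X)\ge d\,\tau(X)^2,\qquad\Delta(X^0)=2d\delta^2+\tfrac12\delta^2\sum_i\theta_i^2\le3d\delta^2. \tag{18}$$

Put $\omega=\sqrt{6d}\,\delta$.

**Claim 1.** Every $X\in\mathcal L$ satisfies $\|X-X_*\|\le\omega$ and, for all $i,j\le d$,

$$|H_{ij}|\le3d\delta\sqrt{\theta_i\theta_j},\qquad|B_{ij}|\le4d\delta\min\bigl\{1,\sqrt{\theta_j/\theta_i}\bigr\}.$$

**Proof of Claim 1.** By (17) and (18), we have $\|X-X_*\|\le\omega$ and $H_{jj}\le3d\delta^2/a_j=3d\delta\theta_j$. The bound on $H_{ij}$ follows from $H_{ij}^2\le H_{ii}H_{jj}$. Next, $|B_{ij}|\le\omega\le4d\delta$. Finally, $\delta\le a_i$ implies $E_{ii}\le a_i+\omega\le(1+\sqrt{6d})a_i$. Hence

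$$B_{ij}^2\le E_{ii}H_{jj}\le3d(1+\sqrt{6d})\,\delta^2a_i/a_j\le16d^2\delta^2\,\theta_j/\theta_i.$$

This proves Claim 1.

**Claim 2.** If $\rho^{1/4}>120d^2$, then every step of a rank-$q$ sequence changes $\tau$ by at most $60d^2\delta\rho^{-1/4}$.

**Proof of Claim 2.** The assumption and $\delta\le1/\rho$ imply $\omega\le1/4$. Let $Z=X^{n+1}-\lambda X^n$ have rank at most $q$, and write

$$Z=(1-\lambda)X_*+(X^{n+1}-X_*)-\lambda(X^n-X_*).$$

The principal submatrix of $Z$ that corresponds to the block $I_{q+1}$ is singular. Therefore

$$|1-\lambda|\le(1+|\lambda|)\omega\le(2+|1-\lambda|)\omega.$$

It follows that $|1-\lambda|\le4\omega\le1$ and $|\lambda|\le2$.

Let $E',B',H'$ be the blocks of the leading principal submatrix of $Z$ of order $2d$. By Claim 1,

$$|E'_{ij}|\le7\omega\le18d\delta,\qquad|H'_{ij}|\le9d\delta\sqrt{\theta_i\theta_j},\qquad|B'_{ij}|\le12d\delta\min\bigl\{1,\sqrt{\theta_j/\theta_i}\bigr\}.$$

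Multiply this submatrix on both sides by

$$\operatorname{diag}\bigl(\theta_1^{1/4},\dots,\theta_d^{1/4},\theta_1^{-1/4},\dots,\theta_d^{-1/4}\bigr),$$

and call the result $\tilde Z$. It is singular, because $q<2d$. The scaling has the following effect.

- The entries that come from $E'$ or $H'$ have absolute value at most $18d\delta(\theta_i\theta_j)^{1/4}\le18d\delta\rho^{-1/4}$.
- If $i$ and $j$ lie in different classes, the entry that comes from $B'_{ij}$ has absolute value at most $12d\delta\min\{\theta_i/\theta_j,\theta_j/\theta_i\}^{1/4}\le12d\delta\rho^{-1/4}$.
- If $i$ and $j$ lie in the same class, the entry $B'_{ij}$ is unchanged.

Let $\hat B$ consist of the entries of the third kind, with zeros elsewhere. Then

$$\tilde Z=\begin{pmatrix}0&\hat B\\\hat B^\top&0\end{pmatrix}+N,\qquad\|N\|_2\le36d^2\delta\rho^{-1/4}.$$

By (16), we have $\hat B+\hat B^\top=2\tau'I$ with $\tau'=\tau(X^{n+1})-\lambda\tau(X^n)$. Thus $|x^\top\hat Bx|=|\tau'|$ for every unit vector $x$, and all singular values of $\hat B$ are at least $|\tau'|$. The same holds for the first summand of $\tilde Z$. As $\tilde Z$ is singular, we conclude that $|\tau'|\le\|N\|_2$. Using $|\tau(X^n)|\le\omega$ and $\delta\le\rho^{-1/4}$, we get

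$$|\tau(X^{n+1})-\tau(X^n)|\le|\tau'|+4\omega^2\le36d^2\delta\rho^{-1/4}+24d\delta^2\le60d^2\delta\rho^{-1/4}.$$

This proves Claim 2.

By (18), a gap of at most $d\delta^2/4$ requires $|\tau|\le\delta/2$, whereas $\tau(X^0)=\delta$. Reaching this gap therefore takes at least $\rho^{1/4}/(120d^2)$ steps. Indeed, if this number exceeds $1$, we apply Claim 2, and otherwise we use that at least one step is needed.

It remains to normalize. By Claim 1, every $X\in\mathcal L$ has norm at most $\sqrt{d+q+1}+\omega\le\sqrt{3d}+\sqrt{6d}\le5\sqrt d$. The feasible region is a cone, so we may divide $X_*$, $S$ and $X^0$ by $5\sqrt d$. This divides all gaps by $25d$. The gap $d\delta^2/4$ becomes $\varepsilon$, and the initial gap becomes at most $12\varepsilon$. The theorem now follows from $\rho^{1/4}=(100\varepsilon)^{-1/(8s)}$, from (15), and from $d\le q$. $\square$

We can now combine the bounds. For a normalized instance, consider the least number of iterations in which some sequence of working subspaces of dimension at most $q$ reaches $\Delta\le\varepsilon$. Let $T(\varepsilon)$ be the supremum of this number over all normalized instances of order $m$ with $k$ equations.

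**Corollary 12.** *Fix $k\ge0$, $q\ge1$ and $m\ge2q+3$, and let $\varepsilon\to0$.*

1. *If $q<q_0(k)$, then $T(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*
2. *If $q_0(k)\le q\le2k+1$, then*

$$T(\varepsilon)=\Omega\bigl(\varepsilon^{-(k+1)/(20q^2)}\bigr)\quad\text{and}\quad T(\varepsilon)=O\bigl(\varepsilon^{-8(k+1)/q^2}\bigr).$$

3. *If $q\ge2k+2$, then $T(\varepsilon)\le\lceil512\,m\ln(1/\varepsilon)\rceil$.*

**Proof.** The first statement follows from Theorem 5 after rescaling the instance. The third follows from Corollary 10.

In the second case, $q\ge q_0(k)$ implies $(q+2)^2>4k+5$. For $q\ge2$, this gives $q^2\ge k+1$. For $q=1$, it gives $k=0$, so that $q^2\ge k+1$ holds again. The exponent in Theorem 11 is therefore at least $(k+1)/(20q^2)$.

For the upper bound, suppose first that $q^2<8(k+1)$. Then the bound $O(1/\varepsilon)$ from Theorem 3 suffices. Otherwise, apply Theorem 9 with $s=\lfloor q^2/(8(k+1))\rfloor$. This gives $T(\varepsilon)=O(\varepsilon^{-1/(2s)}\log(1/\varepsilon))$. Since $1/(2s)$ is strictly smaller than $8(k+1)/q^2$, the logarithmic factor is absorbed. $\square$

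## 7. Future research

The two thresholds are exact, but we have determined the exponent between them only up to a constant factor. Also, the instance in Theorem 11 depends on $\varepsilon$. We do not know the smallest dimension that gives linear convergence on each fixed strongly convex instance, with a factor that may depend on the eigenvalues of its solution.

Two further questions concern efficiency and generality. We have treated the selection problem (7) as a subroutine. It would be useful to bound the number of leading-eigenvector computations that approximate selection requires, particularly when the multipliers are reused from one iteration to the next. Finally, we have not treated two-sided constraints $X_{\mathrm{low}}\preceq X\preceq X_{\mathrm{up}}$, the matrix version of box constraints. Their thresholds may differ from those found here.

## References

[1] Zeyuan Allen-Zhu, Elad Hazan, Wei Hu, Yuanzhi Li, Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls, in: Advances in Neural Information Processing Systems, vol. 30, 2017.

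[2] Alexander I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, Discrete & Computational Geometry 13 (1995) 189–202.

[3] Chandler Davis, William M. Kahan, Hans F. Weinberger, Norm-preserving dilations and their applications to optimal error bounds, SIAM Journal on Numerical Analysis 19 (1982) 445–469.

[4] Dan Garber, Faster projection-free convex optimization over the spectrahedron, in: Advances in Neural Information Processing Systems, vol. 29, 2016.

[5] Dan Garber, A linearly convergent Frank–Wolfe-type method for smooth convex minimization over the spectrahedron, preprint, 2025.

[6] Dan Garber, Linear convergence of a Frank–Wolfe-type method over the spectrahedron without strict complementarity, arXiv:2608.09569, 2026.

[7] Dan Garber, Elad Hazan, A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization, SIAM Journal on Optimization 26 (2016) 1493–1528.

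[8] Elad Hazan, Sparse approximate solutions to semidefinite programs, in: Proceedings of the 8th Latin American Symposium on Theoretical Informatics, 2008, pp. 306–316.

[9] Don Hush, Clint Scovel, Polynomial-time decomposition algorithms for support vector machines, Machine Learning 51 (2003) 51–71.

[10] Nikolas List, Hans Ulrich Simon, General polynomial time decomposition algorithms, Journal of Machine Learning Research 8 (2007) 303–321.

[11] Stephen Parrott, On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem, Journal of Functional Analysis 30 (1978) 311–328.

[12] Gábor Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Mathematics of Operations Research 23 (1998) 339–358.

[13] Amrutha Varshini Ramesh, Aaron Mishkin, Mark Schmidt, Yihan Zhou, Jonathan Wilder Lavington, Jennifer She, Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm, arXiv:2307.01169, 2023.

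[14] Anders Rantzer, On the Kalman–Yakubovich–Popov lemma, Systems & Control Letters 28 (1996) 7–10.

[15] R. Tyrrell Rockafellar, The elementary vectors of a subspace of $R^N$, in: Combinatorial Mathematics and its Applications, University of North Carolina Press, 1969, pp. 104–127.

[16] Elena Rubei, Affine subspaces of matrices with constant rank, Linear Algebra and its Applications 644 (2022) 259–269.

[17] Hans Ulrich Simon, On the complexity of working set selection, Theoretical Computer Science 382 (2007) 262–279.

[18] Paul Tseng, Sangwoon Yun, Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization, Journal of Optimization Theory and Applications 140 (2009) 513–535.
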